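# A SHORT PROOF OF THE EULER AND WEIERSTRASS CONDITIONS FOR NONSMOOTH VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the necessary conditions of Ioffe and Rockafellar for the generalized problem of Bolza, under their original assumptions. The endpoint function is lower semicontinuous. The Lagrangian is finite and lower semicontinuous and, near the optimal arc and for bounded velocity increments, is integrably bounded and integrably Lipschitz in the state. The adjoint arc is a limit of arcs written down explicitly from near-minimizers of a smoothed exact penalty. No variational principle, maximum principle, relaxation theorem or calculus of nonsmooth sums is used.

**AMS subject classification** 49K05, 49J52

## 1 Introduction

By an *arc* we mean an absolutely continuous function $x:[0,1]\to R^n$. The arcs form the space $W_1^1$, with norm $\|x\|=|x(0)|+\|\dot x\|_1$, where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the norm of $L_q$. In the *generalized problem of Bolza* one seeks an arc minimizing

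$$J(x)=l(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt .$$

The data need not be smooth, and endpoint constraints are expressed by letting $l$ take the value $\infty$. An arc $x_*$ is a *strong* minimizer if, for some $\epsilon>0$, it minimizes $J$ among the arcs with $\|x-x_*\|_\infty\le\epsilon$. It is a *weak* minimizer if the competing arcs must also satisfy $\|\dot x-\dot x_*\|_\infty\le\epsilon$. Every strong minimizer is a local minimizer in the norm of $W_1^1$.

Subgradient forms of Euler's equation go back to Rockafellar [11] for convex problems and to Clarke [2] for Lipschitz ones. The sharper form in which only one component is convexified appears in the work of Loewen and Rockafellar [8] and Mordukhovich [10]. Ioffe and Rockafellar [7] showed that one adjoint arc satisfies both this condition and the Weierstrass condition, even if $L$ is neither convex nor continuous in the velocity. Their proof combines a fuzzy sum rule in Hilbert space, a formula for subgradients of a partial convex hull, and a relaxation theorem based on Lyapunov's theorem.

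The simplest earlier proof known to us is that of Vinter and Zheng [15]; see also [14, Chapter 7]. They penalize a decoupled problem, use Ekeland's principle to create exact minimizers of perturbed problems, and apply a maximum principle to these. Their paper, like those of Ioffe [5, 6] and Clarke [4], also treats differential inclusions, which we do not consider. Our purpose is to prove the theorem of [7] directly, with one elementary estimate taking the place of both Ekeland's principle and the maximum principle.

Subgradients will be needed only in finite dimensions. If $f$ is finite at $u$, the set $\partial_pf(u)$ of *proximal subgradients* consists of the vectors $w$ such that, for some $r>0$,

$$f(u')\ge f(u)+\langle w,u'-u\rangle-r|u'-u|^2\quad\text{for all $u'$ near $u$.}$$

The *limiting subdifferential* $\partial f(u)$ consists of the limits of sequences $w^\nu\in\partial_pf(u^\nu)$ with $u^\nu\to u$ and $f(u^\nu)\to f(u)$. It is closed, by a diagonal argument. For $g$ of class $C^2$, Taylor's formula shows that

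$$f+g\ \text{ has a finite local minimum at }u\quad\Longrightarrow\quad-\nabla g(u)\in\partial_pf(u).\tag{1}$$

Subgradients of $L$ are always taken in $(x,y)$ for fixed $t$.

The assumptions, relative to a given arc $x_*$, are those of [7].

**(A₁)** $l:R^n\times R^n\to(-\infty,\infty]$ is lower semicontinuous (l.s.c.) and is finite at $(x_*(0),x_*(1))$.

**(A₂)** $L(t,\cdot,\cdot)$ is finite and l.s.c. for a.e. $t$, and its epigraph depends measurably on $t$.

**(A₃)** To each $N>0$ there correspond $\epsilon>0$ and $k,c\in L_1$ such that, for a.e. $t$,

$$|L(t,x,y)-L(t,x',y)|\le k(t)|x-x'|,\qquad|L(t,x,y)|\le c(t)$$

for all $x,x'$ within distance $\epsilon$ of $x_*(t)$ and all $y$ within distance $N$ of $\dot x_*(t)$.

**Theorem 1** (Ioffe and Rockafellar [7]). *Assume (A₁)–(A₃). If $x_*$ is a local minimizer of $J$ in the norm of $W_1^1$, in particular if it is a strong minimizer, then some arc $p$ satisfies*

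*(a) the Euler condition:*
$$\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in\partial L(t,x_*(t),\dot x_*(t))\}\quad\text{for a.e. }t;$$

*(b) the Weierstrass condition: for a.e. $t$,*
$$L(t,x_*(t),y)\ge L(t,x_*(t),\dot x_*(t))+\langle p(t),y-\dot x_*(t)\rangle\quad\text{for all }y\in R^n;$$

*(c) the transversality condition:*
$$(p(0),-p(1))\in\partial l(x_*(0),x_*(1)).$$

*If $x_*$ is only a weak minimizer, then some arc $p$ satisfies (a) and (c).*

The plan is as follows. We let the state argument of $L$ and the second argument of $l$ vary independently of the arc, and charge an exact penalty for the discrepancy. We then smooth the penalty without increasing its Lipschitz constant. The gradient of the smoothed penalty at a near-minimizer defines an arc $p$, for which the bounds needed in a limit passage hold automatically.

A near-minimizer carries no subgradient information by itself. We therefore solve, for each $t$, one finite-dimensional problem with a proximal term. Inserting its solution on each of $m$ equal subintervals, one at a time, and adding the resulting inequalities shows that this solution is close to the near-minimizer. The Euler and Weierstrass conditions are the limits of its local and global optimality.

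Several ingredients are borrowed. The truncation of velocities, the penalty $\int k|x-z|$, the small quadratic term and the repair of the endpoint on a small set all occur in [7]; for decoupling see also Clarke [3]. Reading both conditions from pointwise minimization in a smoothly penalized problem is the idea of [15]. Switching to a pointwise minimizer on a small set is a descent step in numerical optimal control (Mayne and Polak [9], Wachsmuth [16]), and a proximal term in that minimization is used by Sakawa and Shindo [13]. The contribution here is to combine such a step with the smoothed exact penalty, so that no infinite-dimensional problem has to attain its minimum.

## 2 Selections and Limits

Apart from basic real analysis and convexity in $R^n$, we quote only the following standard facts on measurability [12, 14.28, 14.29, 14.32, 14.37, 14.44].

**(S)** *Let $L$ satisfy (A₂). Then $L(t,u(t))$ is measurable for every measurable $u:[0,1]\to R^{2n}$. If $U\subset R^{2n}$ is nonempty and compact, and $g(t,u)$ is finite, measurable in $t$ and continuous in $u$, then there is a measurable $v:[0,1]\to U$ such that $v(t)$ minimizes $L(t,\cdot)+g(t,\cdot)$ over $U$ for a.e. $t$.*

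The convex hull in (a) comes from a familiar form of Fatou's lemma (cf. Aumann [1]), whose proof we include.

**Lemma 1.** *Let $p^\nu$ be arcs with $|\dot p^\nu|\le k$ a.e., where $k\in L_1$, and let $\{p^\nu(t_0)\}$ be bounded for some $t_0$. Then a subsequence converges uniformly to an arc $p$ such that $\dot p(t)\in\operatorname{conv}Q(t)$ a.e., where $Q(t)$ is the set of cluster points of $\dot p^\nu(t)$ along that subsequence.*

**Proof.** The Arzelà–Ascoli theorem gives a uniformly convergent subsequence. Its limit satisfies $|p(t)-p(s)|\le\int_s^tk$ for $s<t$, and so is an arc. For $\theta\in R^n$, Fatou's lemma gives

$$\langle\theta,p(t)-p(s)\rangle\le\int_s^t\limsup_\nu\,\langle\theta,\dot p^\nu(\tau)\rangle\,d\tau .$$

Differentiating, we find that for a.e. $t$ and all rational $\theta$,

$$\langle\theta,\dot p(t)\rangle\le\limsup_\nu\,\langle\theta,\dot p^\nu(t)\rangle=\max_{w\in Q(t)}\langle\theta,w\rangle .$$

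As $Q(t)$ is nonempty and compact, this extends to all $\theta$ by continuity. Hence $\dot p(t)$ cannot be strictly separated from the compact convex set $\operatorname{conv}Q(t)$, and so belongs to it. ∎

## 3 An Auxiliary Problem – Exact Penalization

We assume (A₁)–(A₃) from now on. Replace $L(t,x,y)$ by

$$L(t,x_*(t)+x,\dot x_*(t)+y)-L(t,x_*(t),\dot x_*(t)),$$

and change $l$ in the same way. The subtracted term is summable by (A₃), and the epigraph of $L(t,\cdot,\cdot)$ is translated by a measurable function of $t$. The assumptions are therefore preserved, and we may suppose that

$$x_*\equiv0,\qquad L(t,0,0)=0,\qquad l(0,0)=0 .$$

In this section and the next we fix $N>0$ and use only the following minimality property.

**(M$_N$)** There is a $\delta>0$ such that $J(x)\ge0$ whenever $\|x\|\le\delta$ and $\|\dot x\|_\infty\le2N$.

Take $\epsilon,k,c$ from (A₃) for the radius $2N$, and put

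$$\rho=\tfrac16\min\{\delta,\epsilon,N\},\qquad K=\|k\|_1+\frac{4\|c\|_1}{N},\qquad U=\{(z,y):|z|\le\rho,\ |y|\le N\}.$$

Call a pair $(e,u)$ *admissible* if $e=(a,b)\in R^{2n}$ has $|e|\le\rho$, and $u=(z,y):[0,1]\to U$ is measurable with $\|y\|_1\le\rho$. The *arc of the pair* is

$$x(t)=a+\int_0^ty(s)\,ds .$$

Neither $z=x$ nor $b=x(1)$ is required.

**Lemma 2.** *Under (M$_N$), every admissible pair satisfies*

$$l(e)+K|b-x(1)|+\int_0^1\big[L(t,u)+k|x-z|\big]dt\ge0 .$$

**Proof.** Let $d=b-x(1)$, so that $|d|\le3\rho\le N/2$. By Chebyshev's inequality the set where $c(t)\le2\|c\|_1$ has measure at least $1/2$. Choose in it a subset $E$ of measure $|d|/N$, empty if $d=0$. Let $\tilde y=y+Nd/|d|$ on $E$ and $\tilde y=y$ elsewhere, and let $\tilde x(t)=a+\int_0^t\tilde y$. Then

$$\tilde x(1)=b,\qquad|\tilde y|\le2N,\qquad|\tilde x-x|\le|d|,\qquad\|\tilde x\|_\infty\le\|\tilde x\|\le5\rho .$$

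Thus $l(e)+\int_0^1L(t,\tilde x,\tilde y)\,dt\ge0$ by (M$_N$). With $\chi_E$ the characteristic function of $E$, (A₃) gives

$$L(t,\tilde x,\tilde y)\le L(t,\tilde x,y)+2c\chi_E\le L(t,z,y)+k|x-z|+k|d|+2c\chi_E .$$

The last two terms together have integral at most $K|d|$. ∎

## 4 The Auxiliary Problem – The Adjoint Arc

**Theorem 2.** *Assume (A₁)–(A₃), normalized as in Section 3, and (M$_N$). Then there is an arc $p$ that satisfies (a), (c) and, for a.e. $t$,*

$$L(t,0,y)\ge\langle p(t),y\rangle\quad\text{whenever }|y|\le N.\tag{2}$$

**Proof.** For $\nu=1,2,\dots$ let $\lambda=2^{-\nu}$ and $m=\lambda^{-8}$. We suppress the dependence on $\nu$ until Step 4.

**Step 1 – Smoothing.** The function $\varphi(\xi)=(|\xi|^2+\lambda^4)^{1/2}$ is smooth on $R^n$, and

$$|\xi|\le\varphi(\xi)\le|\xi|+\lambda^2,\qquad|\nabla\varphi|\le1,\qquad0\le\nabla^2\varphi\le\lambda^{-2}I.\tag{3}$$

For admissible pairs define

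$$\Phi(e,u)=l(e)+\lambda|e|^2+K\varphi(b-x(1))+\int_0^1\big[L(t,u)+\lambda|u|^2+k\varphi(x-z)\big]dt .$$

Lemma 2 gives $\Phi(e,u)\ge\lambda(|e|^2+\|u\|_2^2)$, while $\Phi(0,0)=M\lambda^2$ with $M=K+\|k\|_1$. Fix an admissible pair with

$$\Phi(e,u)\le\inf\Phi+m^{-2}.\tag{4}$$

Since $\Phi(\cdot,u)$ is l.s.c. on the compact ball $|e|\le\rho$, we may take $e$ to minimize it there. As $m^{-2}\le\lambda^2$, we have

$$\Phi(e,u)\le(M+1)\lambda^2,\qquad|e|^2+\|u\|_2^2\le(M+1)\lambda.\tag{5}$$

After discarding finitely many $\nu$, it follows that $|e|<\rho$ and $\|y\|_1+N/m\le\rho$.

**Step 2 – Definition of the adjoint arc.** With $x$ the arc of the chosen pair, define $p$ by

$$\dot p(t)=k(t)\nabla\varphi(x(t)-z(t)),\qquad p(1)=K\nabla\varphi(b-x(1)).\tag{6}$$

By (3), $|\dot p|\le k$ and $|p(1)|\le K$. The sum of the two terms of $\Phi$ containing $\varphi$ is a $C^2$ function of $e=(a,b)$. Its gradient in $a$ is $-p(1)+\int_0^1\dot p=-p(0)$, and its gradient in $b$ is $p(1)$. So (1) gives

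$$(p(0),-p(1))-2\lambda e\in\partial_pl(e).\tag{7}$$

**Step 3 – Pointwise minimization.** For $u'=(z',y')\in U$ put

$$F(t,u')=L(t,u')+\lambda|u'|^2+k(t)\varphi(x(t)-z')-\langle p(t),y'\rangle .$$

By (S) there is a measurable $v=(\zeta,\eta):[0,1]\to U$ such that, for a.e. $t$,

$$v(t)\ \text{ minimizes }\ F(t,u')+\lambda|u'-u(t)|^2\ \text{ over }u'\in U.\tag{8}$$

Comparison with $u'=u(t)$ shows that

$$F(t,v(t))-F(t,u(t))\le-\lambda|v(t)-u(t)|^2.\tag{9}$$

We claim that, for a constant $C$ independent of $\nu$,

$$\|v-u\|_2^2\le C\lambda^5.\tag{10}$$

Divide $[0,1]$ into $m$ intervals of equal length, and let $\Delta$ be one of them. Let $\tilde u=(\tilde z,\tilde y)$ equal $v$ on $\Delta$ and $u$ elsewhere. The pair $(e,\tilde u)$ is admissible, because $\|\tilde y\|_1\le\|y\|_1+N/m\le\rho$. Its arc is $x+\xi$, where

$$\xi(0)=0,\qquad\dot\xi=\tilde y-y,\qquad|\xi|\le r:=2N/m .$$

By the definitions of $\Phi$ and $F$,

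$$\begin{aligned}
\Phi(e,\tilde u)-\Phi(e,u)={}&\int_\Delta\big[F(t,v)-F(t,u)\big]dt+\int_0^1\langle p,\dot\xi\rangle\,dt\\
&+\int_0^1k\big[\varphi(x+\xi-\tilde z)-\varphi(x-\tilde z)\big]dt\\
&+K\big[\varphi(b-x(1)-\xi(1))-\varphi(b-x(1))\big],
\end{aligned}$$

all terms being finite by (A₃) and (5). We estimate the last two lines using (3) and (6).

- Off $\Delta$ we have $\tilde z=z$, so the integrand in the second line is at most $\langle\dot p,\xi\rangle+kr^2/(2\lambda^2)$.
- On $\Delta$ that integrand is at most $kr$, hence at most $\langle\dot p,\xi\rangle+2kr$.
- The third line is at most $-\langle p(1),\xi(1)\rangle+Kr^2/(2\lambda^2)$.

The terms linear in $\xi$ cancel, since $\int_0^1[\langle p,\dot\xi\rangle+\langle\dot p,\xi\rangle]\,dt=\langle p(1),\xi(1)\rangle$. The left side is at least $-m^{-2}$ by (4). Together with (9), this yields

$$\lambda\int_\Delta|v-u|^2dt\le\frac1{m^2}+\frac{4N}{m}\int_\Delta k\,dt+\frac{2N^2M}{\lambda^2m^2}.$$

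Adding over the $m$ intervals, we get

$$\lambda\|v-u\|_2^2\le\frac{1+4N\|k\|_1+2N^2M}{\lambda^2m}.$$

Since $m=\lambda^{-8}$, this is (10).

**Step 4 – Passage to the limit.** We now display the index $\nu$. By (5), $e^\nu\to0$ and $x^\nu\to0$ uniformly. By (5) and (10), the functions $|u^\nu|^2+\lambda_\nu^{-4}|v^\nu-u^\nu|^2$ have integrals $O(2^{-\nu})$, so their sum over $\nu$ is finite a.e. Hence, for a.e. $t$,

$$u^\nu(t)\to0,\qquad v^\nu(t)\to0,\qquad\lambda_\nu^{-2}|v^\nu(t)-u^\nu(t)|\to0.\tag{11}$$

Pass to the subsequence of $\{p^\nu\}$ given by Lemma 1, and let $p$ now denote its uniform limit.

*Transversality.* By (5),

$$l(e^\nu)+\int_0^1L(t,u^\nu)\,dt\le(M+1)\lambda_\nu^2 .$$

Since $L(t,u^\nu)\ge-c$ and $L(t,\cdot)$ is l.s.c., Fatou's lemma and (11) give $\liminf\int_0^1L(t,u^\nu)\,dt\ge0$. Thus $\limsup l(e^\nu)\le0$, and lower semicontinuity forces $l(e^\nu)\to0=l(0,0)$. Taking the limit in (7) gives (c).

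*The Weierstrass inequality.* Fix $t$ such that $k(t)$ is finite, $L(t,\cdot)$ is finite and l.s.c., (11) holds, and (6) and (8) hold for every $\nu$. This excludes only a null set. For any $y$ with $|y|\le N$, compare $v^\nu(t)$ with $u'=(0,y)$ in (8) and drop the nonnegative terms on the left. Because $\varphi_\nu(x^\nu(t))\to0$ and $\lambda_\nu\to0$, we obtain

$$L(t,v^\nu(t))-\langle p^\nu(t),\eta^\nu(t)\rangle\le L(t,0,y)-\langle p^\nu(t),y\rangle+o(1).$$

By (11) and lower semicontinuity,

$$0\le\liminf_\nu L(t,v^\nu(t))\le\limsup_\nu L(t,v^\nu(t))\le L(t,0,y)-\langle p(t),y\rangle .$$

This proves (2). The choice $y=0$ also shows that

$$L(t,v^\nu(t))\to0=L(t,0,0).\tag{12}$$

*The Euler condition.* Keep the same $t$, at which all functions below are evaluated. For large $\nu$ the point $v^\nu$ is interior to $U$, so (8) and (1) give

$$\big(k\nabla\varphi_\nu(x^\nu-\zeta^\nu),\,p^\nu\big)-2\lambda_\nu(2v^\nu-u^\nu)\in\partial_pL(t,v^\nu).$$

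By (3) and (6), this vector differs from $(\dot p^\nu,p^\nu)$ by at most

$$k\lambda_\nu^{-2}|v^\nu-u^\nu|+2\lambda_\nu|2v^\nu-u^\nu|,$$

which tends to zero by (11). In view of (12), every cluster point $w$ of $\dot p^\nu(t)$ therefore satisfies $(w,p(t))\in\partial L(t,0,0)$. Lemma 1 now gives (a). ∎

## 5 Proof of Theorem 1

We keep the normalization of Section 3. If $x_*$ is a weak minimizer, then (M$_N$) holds for small $N$, and Theorem 2 gives (a) and (c).

If $x_*$ is a local minimizer in $W_1^1$, then (M$_N$) holds for every $N$. Let $p_N$, for $N=1,2,\dots$, be arcs given by Theorem 2, and take $\epsilon_1,k_1,c_1$ from (A₃) for the radius $1$.

Suppose $(w,q)\in\partial_pL(t,z,y)$ with $|z|<\epsilon_1$ and $|y|\le1$. Varying $z$ alone in the proximal inequality shows that $|w|\le k_1(t)$. The same bound then holds for all $(w,q)\in\partial L(t,0,0)$, so (a) implies $|\dot p_N|\le k_1$ a.e. Also, (2) with $|y|\le1$ implies $|p_N(t)|\le c_1(t)$ for all $N$ and a.e. $t$. Lemma 1 therefore applies, and gives a subsequence of $\{p_N\}$ converging uniformly to an arc $p$.

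Letting $N\to\infty$ in (2) gives (b). Condition (c) holds because $\partial l(0,0)$ is closed. For (a), Carathéodory's theorem lets us write, for a.e. $t$ and every $N$,

$$\dot p_N(t)=\sum_{i=0}^n\alpha_{iN}w_{iN},\qquad\alpha_{iN}\ge0,\quad\sum_{i=0}^n\alpha_{iN}=1,\quad(w_{iN},p_N(t))\in\partial L(t,0,0).$$

Here $|w_{iN}|\le k_1(t)$ and $\partial L(t,0,0)$ is closed. Extracting convergent subsequences of the $\alpha_{iN}$ and $w_{iN}$, we see that every cluster point of $\dot p_N(t)$ along our subsequence lies in the convex set

$$\operatorname{conv}\{w:(w,p(t))\in\partial L(t,0,0)\}.$$

By Lemma 1, so does $\dot p(t)$ for a.e. $t$. ∎

## 6 Examples

Two examples, both with $n=1$ and $x_*\equiv0$, explain the choices made in Section 4. The first concerns the tolerance in (4), and the second the passage from $u$ to $v$.

**Example 1.** Let $L=y$ and $l(a,b)=a-b$. Then $J\equiv0$, and the only adjoint arc is $p\equiv1$. The pair $(e,u)=(0,0)$ is within $M\lambda^2$ of $\inf\Phi$, but at this pair formula (6) gives $p\equiv0$. A tolerance of the same order as the smoothing error would therefore not suffice.

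**Example 2.** Let $L=|y|$ and $l\equiv0$, so that $\inf\Phi=\Phi(0,0)$. Take $e=0$, $y=\tau$ on $[0,1/2]$, $y=-\tau$ on $(1/2,1]$, and $z=x$. For all small $\tau>0$ this pair meets the requirements of Step 1, and (6) gives $p\equiv0$. Yet the only proximal subgradient of $L$ at $u(t)$ is $(0,\operatorname{sgn}y(t))$, which is at distance $1$ from $(\dot p(t),p(t))$. Thus no positive tolerance makes the approximate Euler inclusion hold at $u$ itself. Once $2\lambda\tau\le1$, the minimization (8) moves the velocity to $0$, where $(0,0)$ is a proximal subgradient.

## References

[1] R. J. Aumann, Integrals of set-valued functions, J. Math. Anal. Appl. **12**, 1–12 (1965).

[2] F. H. Clarke, The Euler–Lagrange differential inclusion, J. Differential Eq. **19**, 80–90 (1975).

[3] F. H. Clarke, A decoupling principle in the calculus of variations, J. Math. Anal. Appl. **172**, 92–105 (1993).

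[4] F. H. Clarke, Necessary Conditions in Dynamic Optimization, Mem. Amer. Math. Soc. **173**, no. 816 (2005).

[5] A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, Trans. Amer. Math. Soc. **349**, 2871–2900 (1997).

[6] A. D. Ioffe, On generalized Bolza problem and its application to dynamic optimization, J. Optim. Theory Appl. **182**, 285–309 (2019).

[7] A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, Calc. Var. Partial Differential Equations **4**, 59–87 (1996).

[8] P. D. Loewen and R. T. Rockafellar, Optimal control of unbounded differential inclusions, SIAM J. Control Optim. **32**, 442–470 (1994).

[9] D. Q. Mayne and E. Polak, First-order strong variation algorithms for optimal control, J. Optim. Theory Appl. **16**, 277–301 (1975).

[10] B. S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, SIAM J. Control Optim. **33**, 882–915 (1995).

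[11] R. T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, J. Math. Anal. Appl. **32**, 174–222 (1970).

[12] R. T. Rockafellar and R. J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[13] Y. Sakawa and Y. Shindo, On global convergence of an algorithm for optimal control, IEEE Trans. Automat. Control **25**, 1149–1153 (1980).

[14] R. B. Vinter, Optimal Control, Birkhäuser, Boston, 2000.

[15] R. B. Vinter and H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, SIAM J. Control Optim. **35**, 56–77 (1997).

[16] D. Wachsmuth, A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle, arXiv:2406.19010 (2024).
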